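# The Price of Monotonicity in 1-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1-identification, an agent must return an arm whose mean reward reaches a known threshold, or report that there is none, with error probability at most $\delta$. Li and Cheung (2025) observed in simulations that some algorithms slow down when the arms are improved. We ask what it costs to rule this out. Call an algorithm *monotone* if raising rewards never delays or cancels the return of an arm. When exactly one of $K$ Gaussian arms exceeds the threshold, by $\Delta$, the optimal sample complexity of a monotone algorithm as $\delta\to0$ is
$$\big(\log K+O(\log\log K)\big)^2\cdot\frac{2\log(1/\delta)}{\Delta^2}.$$
Monotonicity therefore costs a factor $(1+o(1))\log^2K$. We determine the asymptotic cost on every instance up to an absolute constant, and give non-asymptotic bounds. The factor disappears on negative instances, and also when the agent need not name an arm.

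## 1 Introduction

Suppose a firm tests $K$ campaigns against a benchmark and finds a winner after $t$ observations. Had some customers responded more favourably, and none less favourably, one would expect a winner to be found by time $t$ as well. Adaptive algorithms need not behave this way, because better rewards on one arm can draw samples away from the arm that would have been returned.

Li and Cheung (2025, Section 6) met a form of this effect. In their experiments, adaptations of Track-and-Stop and Murphy Sampling became slower as more arms were raised above the threshold. Their own algorithm, SEE, became faster, which they took as a sign of stability. This suggests a question that, to our knowledge, has not been studied: *can an algorithm guarantee that better rewards never slow it down, and how many samples does the guarantee cost?*

**Summary of Contributions.** Firstly, we determine the asymptotic sample complexity of monotone algorithms. If the arms above the threshold have gaps $\Delta_1\ge\dots\ge\Delta_m$, the optimal coefficient of $\log(1/\delta)$ is
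$$\min_{j\le m}\frac{2\log^2(eK/j)}{\Delta_j^2},$$
in place of the unconstrained value $2/\Delta_1^2$. This holds up to an absolute constant on every positive instance, and up to a factor $1+o(1)$ as $K/m\to\infty$. In particular, SEE itself is not monotone.

Secondly, we attain this coefficient with an algorithm, Monotone Search and Refutation (MSR), which knows neither the gaps nor $m$. It does not require a confidence bound on the arm it returns. We show that the usual confidence-bound stopping rule would raise the cost of monotonicity from $\log^2K$ to $\Omega(K)$.

Thirdly, we locate the source of the cost. It vanishes if the agent only classifies the instance. It drops to a constant if monotonicity is required only in distribution, with respect to stationary means.

**Notation.** We write $[K]=\{1,\dots,K\}$, $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and $L=\log(1/\delta)$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

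## 2 Model

There are $K\ge2$ arms with independent rewards, 1-sub-Gaussian noise and unknown means in $[0,1]$. The threshold $\mu_0\in(0,1)$ is known. In the analysis we index the arms so that $\mu_1\ge\dots\ge\mu_K$, and put $\Delta_a=|\mu_a-\mu_0|$ and $m=|\{a:\mu_a>\mu_0\}|$.

An arm is *qualified* if $\mu_a\ge\mu_0$. An instance is *positive* if $\mu_1>\mu_0$, and then any qualified arm is a correct answer. It is *negative* if $\mu_1<\mu_0$, and then the correct answer is None.

**Dynamics.** Rewards are stored in a table $x=(x_{a,n})$, and the $n$-th pull of arm $a$ reveals $x_{a,n}$. We write $\hat\mu_{a,n}$ for the average of $x_{a,1},\dots,x_{a,n}$. Given its random seed, an algorithm's number of pulls $\tau$ and its answer are functions of the table. Let $\tau^+=\tau$ if an arm is returned, and $\tau^+=\infty$ otherwise. Define $\tau^-$ in the same way for the answer None.

**Definition 2.1** (Li and Cheung, 2025). An algorithm is *$\delta$-PAC* if, on every positive or negative instance, it stops with a correct answer with probability greater than $1-\delta$. It is *$(\Delta,\delta)$-PAC* if also, for every $\Delta>0$, $\mathbb E\tau$ is uniformly bounded over the instances with $\Delta_1\ge\Delta$.

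**Definition 2.2.** An algorithm is *monotone* if, for every seed and all tables with $x\le x'$ entrywise,
$$\tau^+(x')\le\tau^+(x)\qquad\text{and}\qquad\tau^-(x')\ge\tau^-(x).$$

The arms returned on $x$ and $x'$ may differ. Our algorithm satisfies both inequalities, while our lower bounds use only the first.

**Objective.** We minimize $\mathbb E\tau$ over monotone $\delta$-PAC algorithms.

## 3 Literature Review

Put $u_j=\log(eK/j)$ and
$$H=\frac2{\Delta_1^2},\qquad H_1^{\rm neg}=\sum_{a=1}^K\frac2{\Delta_a^2},\qquad H^{\rm mon}=\min_{j\le m}\frac{2u_j^2}{\Delta_j^2}.$$

**Table 1.** Coefficients of $\log(1/\delta)$ in $\mathbb E\tau$ as $\delta\to0$. The entries "no" hold for large $K$ and small $\delta$, by Theorem 5.4. Corollary 5.6 gives sharp constants.

| Algorithm | Positive | Negative | Monotone |
|---|---|---|---|
| S-TaS (Degenne and Koolen, 2019) | $H$ | $H_1^{\rm neg}$ | no |
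| SEE (Li and Cheung, 2025) | $O(H)$ | $O(H_1^{\rm neg})$ | no |
| PSEEB (Li and Cheung, 2026) | $O(H\log K)$ | $O(H_1^{\rm neg}\log K)$ | no |
| Round robin with confidence bounds | $KH$ | $KH$ | yes |
| MSR (this work) | $O(H^{\rm mon})$ | $O(H_1^{\rm neg})$ | yes |
| Lower bound for monotone algorithms | $\Omega(H^{\rm mon})$ (this work) | $H_1^{\rm neg}$ | |

For unit-variance Gaussian arms and $\delta<1/2$, every $\delta$-PAC algorithm satisfies
$$\mathbb E\tau\ge \mathrm{kl}(\delta,1-\delta)\cdot\begin{cases}H&\text{on positive instances,}\\ H_1^{\rm neg}&\text{on negative instances,}\end{cases}\tag{1}$$
where $\mathrm{kl}(\delta,1-\delta)=(1-2\delta)\log\frac{1-\delta}\delta$ (Li and Cheung, 2025, Appendix C). Degenne and Koolen (2019) attain both coefficients. Kaufmann, Koolen and Garivier (2018) attain them for classification, where no arm is named. Katz-Samuels and Jamieson (2020) and Li and Cheung (2026) exploit multiple qualified arms through random brackets, and our random ordering serves the same purpose.

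Monotonicity in the data is a familiar requirement in multiple testing (Lehmann, Romano and Shaffer, 2005). Shin, Ramdas and Rinaldo (2019) use monotonicity in the reward table, including "optimistic stopping", to determine the sign of the bias of sample means. Babaioff, Sharma and Slivkins (2014) study the regret of bandit allocations that are monotone in bids. That helpful changes to data can hurt is known for semirandom models (Moitra, Perry and Wein, 2016; Larsen, Pabbaraju and Shetty, 2026). These works do not treat the sample complexity of monotone identification.

The closest techniques come from fixed-budget exploration with infinitely many arms. Grossman and Moshkovitz (2016) introduced a slowly declining rejection threshold. Gong and Sellke (2023) refined it, and used slowly deteriorating arms to show that the optimal error with budget $N$ is $\exp(-\Theta(N/\log^2N))$, with the exact constant. We borrow both ideas. Their squared logarithm comes from the hard budget and is absent at fixed confidence, where an algorithm can keep sampling. Here there is no budget. It is monotonicity that prevents the algorithm from waiting, and the logarithm depends on $K/j$.

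## 4 Algorithm

From now on we subtract $\mu_0$ from all rewards and means, so the threshold is $0$.

### 4.1 An Informal Algorithm

> **Algorithm 1: MSR (informal, one phase)**
>
> 1. Take a budget $T$, a block length $w$ somewhat smaller than $T/K$, and $\epsilon=\sqrt{2L/T}$.
> 2. Pull the arms one after another in blocks of $w$. Drop an arm once its average over $n$ pulls is below $\epsilon\log(eT/n)$.
> 3. If the total number of pulls reaches $T$, return the arm being pulled.

Higher rewards make every arm last longer, so they can only help the total to reach $T$. This gives monotonicity.

For correctness, observe that an arm dropped after $n$ pulls has a running average that declined along the boundary. This has probability about $e^{-\epsilon^2n/2}$ at most, *whatever the mean of the arm*. Hence the arms that are eventually dropped use up the whole budget with probability about $e^{-\epsilon^2T/2}=\delta$ at most.

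Finally, an arm with gap $\Delta$ is likely to survive if $\Delta$ exceeds the initial height of the boundary, which is about $\epsilon\log K$. This requires $T\approx2L\log^2K/\Delta^2$.

The full algorithm also adapts to the unknown gaps and handles negative instances, while preserving monotonicity and the leading constant.

### 4.2 Monotone Search and Refutation

Fix $\eta\in(0,1/4]$. Put $T_0=0$, $T_1=1$ and, for $k\ge1$,
$$T_{k+1}=\lceil(1+\eta)T_k\rceil,\qquad L_k=\log\frac{8k^2}\delta,\qquad\epsilon_k=\sqrt{\frac{2L_k}{(1-2\eta)T_k}}.$$
Order the arms uniformly at random. The arm $a$ in position $i$ receives the weight and block lengths
$$p_a=\frac1{2K}+\frac1{4i\log^2(ei)},\qquad w_{a,k}=\lfloor\eta^2p_aT_k\rfloor .$$
An integral comparison gives $\sum_ap_a\le1$.

If $w=w_{a,k}\ge1$, define the boundary and the *drop time*
$$b_{a,k}(n)=\epsilon_k\log\frac{eT_k}n+\frac{24}{(nw)^{1/4}},\qquad\sigma_{a,k}=\inf\{n\in\{w,2w,\dots\}:\hat\mu_{a,n}<b_{a,k}(n)\}.\tag{2}$$
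If $w_{a,k}=0$, set $\sigma_{a,k}=0$. The *refutation time* of arm $a$ is
$$\zeta_a=\inf\{T_k:k\ge1,\ \hat\mu_{a,T_k}<-\epsilon_k\}.$$

Each arm has two counters $S_a$ and $R_a$, initially zero. To *advance* either counter means to pull arm $a$ once and add one to that counter. Arm $a$ has thus been pulled $S_a+R_a$ times, so the conditions $S_a<\sigma_{a,k}$ and $R_a<\zeta_a$ depend only on observed rewards.

> **Algorithm 2: MSR**
>
> For phases $k=1,2,\dots$:
>
> 1. **Search.** For each arm $a$ in order, advance $S_a$ while $S_a<\sigma_{a,k}$. If a pull makes $\sum_bS_b=T_k$, return the arm just pulled.
> 2. **Allowance.** Call the phase *low* if $w_{a,k}\ge1$ and $\hat\mu_{a,w_{a,k}}<0$ for all $a$. Set $g_k=T_k-T_{k-1}$ in a low phase, and $g_k=\lfloor\eta T_k\rfloor-\lfloor\eta T_{k-1}\rfloor$ otherwise.
> 3. **Refutation.** Repeat $g_k$ times: advance $R_a$ for the first arm with $R_a<\zeta_a$, and return None if now $R_b=\zeta_b$ for all $b$.

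The averages in step 2 are available, because a completed search leaves $S_a\ge\sigma_{a,k}\ge w_{a,k}$.

## 5 Main Results

### 5.1 Performance Guarantee of Algorithm 2

The key estimate says that late drops are rare for every arm.

**Lemma 5.1.** Fix the ordering, an arm $a$ of any mean, and a phase $k$ with $w=w_{a,k}\ge1$. For every integer $r\ge2$,
$$\Pr(\sigma_{a,k}=rw)\le\exp\Big(-\tfrac12\epsilon_k^2(r-2)w-2\sqrt r\Big).$$

**Theorem 5.2.** MSR is monotone and $(\Delta,\delta)$-PAC.

**Theorem 5.3.** Let $\Lambda_a=L+2\log\log(e/\Delta_a)$. On a positive instance, MSR satisfies, for every $j\le m$,
$$\mathbb E\tau\le(1+C\eta)\,\frac{2\big(u_j+7\log\frac1\eta\big)^2}{\Delta_j^2}\,\Lambda_j+\frac C{\eta^4\Delta_j^2}\min\Big\{K,\frac{Ku_j^2}j\Big\}.$$
On a negative instance it satisfies
$$\mathbb E\tau\le\frac C{\eta^3}\sum_{a=1}^K\frac{\Lambda_a+1}{\Delta_a^2},\qquad\limsup_{\delta\to0}\frac{\mathbb E\tau}L\le(1+C\eta)H_1^{\rm neg}.$$

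The proofs follow the outline in Section 4.1 and are given in Appendix A.

### 5.2 Lower Bounds

The arms are now Gaussian with unit variance. The symbols $\overline\Pr$ and $\overline{\mathbb E}$ include a uniformly random relabelling of the arms. Asymptotic statements concern families of algorithms indexed by $\delta$, which may be tailored to the unordered means.

**Theorem 5.4.** On every positive instance, monotone $\delta$-PAC algorithms satisfy
$$\liminf_{\delta\to0}\frac{\overline{\mathbb E}\tau}L\ge\max\Big\{\frac1{26},\ 1-\frac{6+4\log u_m}{u_m}\Big\}H^{\rm mon}.$$

**Theorem 5.5.** If $m=1$ and $\delta\le1/8$, every monotone $\delta$-PAC algorithm satisfies
$$\overline{\mathbb E}\tau\ge c\,\frac{K+L\log^2(eK)}{\Delta_1^2}.$$

*Sketch proof of Theorems 5.4 and 5.5.* Give each arm a nonnegative bonus that decreases with its number of pulls, like a novelty effect. All arms start at the best mean and then decline linearly in the logarithm of the pull count. By monotonicity, the algorithm must return an arm as quickly as before. But it can follow only a few arms far enough to see whether they decline, so it is likely to miss those that stay high. The decline is slow enough that the data are also plausible under a stationary instance in which the returned arm is unqualified. The full proofs are in Appendix B.

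Combining Theorems 5.3–5.5 with (1) answers our question.

**Corollary 5.6.**

1. With $\eta=1/4$, MSR attains the optimal coefficient of $L$ among monotone algorithms on every instance, up to an absolute constant. On positive instances this coefficient is $\Theta(H^{\rm mon})$.
2. For large $K$ and $\eta=1/\log K$, it is optimal up to a factor $1+O(\frac{\log\log K}{\log K})$, simultaneously on all negative instances and all positive instances with $m\le\sqrt K$. For $m=1$ the optimal coefficient is $(\log K+O(\log\log K))^2H$.
3. If $m=1$ and $\delta\le\min\{1/8,1/\log(e/\Delta_1)\}$, the optimal value of $\overline{\mathbb E}\tau$ among monotone algorithms is $\Theta\big((K+L\log^2K)/\Delta_1^2\big)$.

MSR counts pulls of other arms towards its decision to return an arm. The next result shows that the usual rule, which certifies an arm by its own sample mean, cannot replace this.

**Proposition 5.7.** Suppose a family of monotone $\delta$-PAC algorithms returns an arm $a$ with $n$ pulls only if $\hat\mu_{a,n}\ge\sqrt{2L/n}$. If $m=1$, then $\liminf_{\delta\to0}\overline{\mathbb E}\tau/L\ge KH/4$.

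### 5.3 Two Relaxations

**Proposition 5.8.** Suppose the agent may answer "positive" without naming an arm. For every $\eta\in(0,1/4]$ there is a monotone algorithm with error below $\delta$ whose coefficient of $L$ is at most $(1+C\eta)H$ on positive instances and $(1+C\eta)H_1^{\rm neg}$ on negative instances.

Classification and identification have the same unconstrained asymptotic complexity. Under monotonicity they differ by a factor of about $\log^2K$ when $m=1$.

**Proposition 5.9.** For unit-variance Gaussian arms there is a $\delta$-PAC 1-identification algorithm with two properties. For every $t$, $\Pr(\tau^+\le t)$ is nondecreasing in each mean. On positive instances, $\limsup_{\delta\to0}\mathbb E\tau/L\le CH$.

Thus a slowdown caused by raising stationary means, as in the simulations of Li and Cheung, can be excluded at a constant cost. The squared logarithm arises when improvements may vary from pull to pull. Both propositions are proved in Appendix C.

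## 6 Conclusion

Requiring that better rewards never delay a discovery multiplies the asymptotic sample complexity of 1-identification by $(1+o(1))\log^2K$ when one arm exceeds the threshold. In general the coefficient $H$ is replaced by $\Theta(H^{\rm mon})$.

We have not determined the exact constant when $K/m$ is bounded, and our matching non-asymptotic lower bound covers only $m=1$. As in the original model, correctness is guaranteed for stationary rewards. The constants in MSR were chosen for the proofs, and we have not evaluated it numerically.

## References

- Babaioff, M., Sharma, Y. and Slivkins, A. (2014). Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*.
- Degenne, R. and Koolen, W. M. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Gong, X.-Y. and Sellke, M. (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.
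- Grossman, O. and Moshkovitz, D. (2016). Amplification and derandomization without slowdown. *FOCS*.
- Katz-Samuels, J. and Jamieson, K. (2020). The true sample complexity of identifying good arms. *AISTATS*.
- Kaufmann, E., Koolen, W. M. and Garivier, A. (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*.
- Larsen, K. G., Pabbaraju, C. and Shetty, A. (2026). Learning with monotone adversarial corruptions. arXiv:2601.02193.
- Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Annals of Statistics*.
- Li, Z. and Cheung, W. C. (2025). Near optimal non-asymptotic sample complexity of 1-identification. *ICML*. arXiv:2506.06978.
- Li, Z. and Cheung, W. C. (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- Moitra, A., Perry, W. and Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? *STOC*.
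- Shin, J., Ramdas, A. and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.

## A Analysis of Algorithm 2

We condition on the ordering unless stated otherwise, and write $\lambda_k=\epsilon_k^2/2$.

### A.1 Supplement Lemmas

**Lemma A.1.**

1. The sequence $\lambda_k$ is nonincreasing, and $\sum_{l\le k}T_l\le(1+1/\eta)T_k$.
2. For $t>0$, the first $T_k\ge t$ is at most $(1+\eta)t+1$.
3. For $A\ge1$, we have $T_k\ge AL_k$ whenever
$$T_k\ge t(A):=\frac A{1-\eta}\Big(L+2\log\log(eA)+\log\frac{128}{\eta^4}\Big).$$

*Proof.* For $k\le1/\eta$ we have $T_k=k$ and $T_{k+1}=k+1$. For larger $k$, $T_{k+1}/T_k\ge1+\eta>1+1/k$. Since $L_k\ge2$, we also have $L_{k+1}\le L_k+2/k\le(1+1/k)L_k$. So $L_k/T_k$ is nonincreasing. The rest of parts 1 and 2 follows from the recursion for $T_k$.

For part 3, $T_k\ge(1+\eta)^{k-1}$ gives $k\le(2/\eta)\log(eT_k)$. Write $T_k=Ay$, where $y\ge1$. Then $\log(eT_k)\le y\log(eA)$. Also
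$$2\log y\le\eta y+2\log(2/\eta).\tag{3}$$
Hence $L_k\le L+2\log\log(eA)+\log(128/\eta^4)+\eta y\le y$. ∎

**Lemma A.2.** For $\Delta_a>0$, let $G_a$ be the last $n$ with $|\hat\mu_{a,n}-\mu_a|\ge\eta\Delta_a$, or $0$ if there is none. Then $\mathbb EG_a\le4/(\eta\Delta_a)^2$.

*Proof.* Let $d=\eta\Delta_a$. Ville's inequality for the supermartingales $\exp(\pm dn(\hat\mu_{a,n}-\mu_a)-nd^2/2)$ gives $\Pr(G_a\ge n)\le2e^{-nd^2/2}$. Sum over $n\ge1$. ∎

*Proof of Lemma 5.1.* Consider
$$Y=\sum_{i=1}^r(\hat\mu_{a,iw}-\hat\mu_{a,rw}).$$
This is a linear combination of rewards whose coefficients sum to zero, so $\mathbb EY=0$ for every $\mu_a$. The sum of the squared coefficients is
$$\frac1w\sum_{i,j\le r}\Big(\frac1{\max\{i,j\}}-\frac1r\Big)=\frac vw,\qquad v=r-\sum_{i\le r}\frac1i\le\min\{r-1,\ r-\log r\}.$$
Thus $\Pr(Y\ge y)\le\exp(-wy^2/(2v))$ for $y\ge0$.

If $\sigma_{a,k}=rw$, the average is at or above the boundary at $w,\dots,(r-1)w$ and below it at $rw$. Therefore $Y\ge\epsilon_ky_1+y_2$, where
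$$y_1=\log\frac{r^r}{r!}\ge0,\qquad y_2=\frac{24}{\sqrt w}\sum_{i\le r}(i^{-1/4}-r^{-1/4})\ge0.$$
Stirling's bound $r!\le e\,r^{r+1/2}e^{-r}$ gives $y_1\ge r-1-\frac12\log r$. Hence $y_1^2/v\ge2y_1-v\ge r-2$.

By convexity, $i^{-1/4}-r^{-1/4}\ge\frac14(r-i)r^{-5/4}$. Hence $y_2\ge3(r-1)r^{-1/4}/\sqrt w$ and
$$\frac{wy_2^2}{2v}\ge\frac{9(r-1)}{2\sqrt r}\ge2\sqrt r .$$
The lemma follows from $(\epsilon_ky_1+y_2)^2\ge\epsilon_k^2y_1^2+y_2^2$. ∎

Let $\sigma^\circ_{a,k}$ equal $\sigma_{a,k}$ when this is finite, and $0$ otherwise. For $w=w_{a,k}$ and $0\le\lambda\le\lambda_k$, Lemma 5.1 gives
$$\mathbb Ee^{\lambda(\sigma^\circ_{a,k}-2w)_+}-1\le\sum_{r\ge3}\big(1-e^{-\lambda w(r-2)}\big)e^{-2\sqrt r}\le\lambda w\sum_{r\ge1}re^{-2\sqrt r}\le\lambda w.\tag{4}$$
The last sum has a unimodal summand, so it is at most the integral plus the maximum, $3/4+e^{-2}<1$. Inequality (4) is trivial if $w=0$.

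### A.2 Proof of Main Theorems

Define the following functions of the table:
$$D_k=\sum_a\max_{l\le k}\sigma_{a,l},\qquad B_k=\sum_{l\le k}g_l,\qquad Z=\sum_a\zeta_a,$$
$$k^+=\inf\{k:D_k\ge T_k\},\qquad k^-=\inf\{k:B_k\ge Z\}.$$
After a completed search in phase $k$ we have $S_a=\max_{l\le k}\sigma_{a,l}$. It follows that
$$\tau^+=T_{k^+}+B_{k^+-1}\ \text{ if }k^+\le k^-\text{ and }k^+<\infty,\qquad\tau^-=D_{k^-}+Z\ \text{ if }k^-<k^+,\tag{5}$$
and each is infinite otherwise.

**Proof of Theorem 5.2.**

*Monotonicity.* Raising the table can only increase each $\sigma_{a,k}$ and $\zeta_a$, and hence $D_k$ and $Z$. It can only remove low phases, which have the larger allowance, so it can only decrease $B_k$. Thus $k^+$ can only decrease and $k^-$ can only increase. Since $T_k$, $B_k$ and $D_k$ are nondecreasing in $k$, (5) gives both inequalities of Definition 2.2.

*Correctness.* On a positive instance, the answer None requires $\zeta_1<\infty$. This has probability at most $\sum_ke^{-\lambda_kT_k}\le\sum_ke^{-L_k}$.

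Now suppose that an arm $a'$ with $\mu_{a'}<0$ is returned in phase $k$. Put $V_a=\max_{l\le k}\sigma^\circ_{a,l}$. At that moment $\sum_aS_a=T_k$, and $S_a\le V_a$ for all $a\ne a'$. There are two cases.

If $\sigma_{a',k}<\infty$, then $S_{a'}\le V_{a'}$ too, so $\sum_aV_a\ge T_k$. For $l\le k$ we have $w_{a,l}\le w_{a,k}$, and hence
$$e^{\lambda_k(V_a-2w_{a,k})_+}-1\le\sum_{l\le k}\Big(e^{\lambda_k(\sigma^\circ_{a,l}-2w_{a,l})_+}-1\Big).$$
Since $\lambda_k\le\lambda_l$, inequality (4) and Lemma A.1 give
$$\mathbb Ee^{\lambda_kV_a}\le\exp\Big(\lambda_k\Big(2w_{a,k}+\sum_{l\le k}w_{a,l}\Big)\Big)\le\exp(2\eta p_a\lambda_kT_k).$$
The $V_a$ are independent, so $\Pr(\sum_aV_a\ge T_k)\le e^{-(1-2\eta)\lambda_kT_k}=e^{-L_k}$.

If $\sigma_{a',k}=\infty$, put $w=w_{a',k}\ge1$, $r=\lfloor T_k/w\rfloor\ge1/p_{a'}$ and $n=rw\in[(1-\eta^2)T_k,T_k]$. Then $\hat\mu_{a',n}\ge\epsilon_k+24(nw)^{-1/4}$. For a fixed unqualified arm $a'$, this has probability at most
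$$\exp(-\lambda_kn-288\sqrt r)\le p_{a'}e^{-L_k}.$$
Summing over $a'$ gives at most $e^{-L_k}$.

The total error probability is at most $3\sum_ke^{-L_k}=\pi^2\delta/16<\delta$. Termination and the uniform bound on $\mathbb E\tau$ follow from Theorem 5.3, proved next. ∎

**Proof of Theorem 5.3, positive case.** Fix an arm $a$ with $\mu_a=\Delta>0$, and put
$$p=p_a,\qquad\ell=\log\frac{2e}{\eta^2p},\qquad A=\frac{2\ell^2}{(1-2\eta)^3\Delta^2},\qquad W=\frac{G_a+\lceil576/(\eta\Delta)^2\rceil}{\eta^2p}.$$
Suppose $T_k\ge t(A)+W$, and write $w=w_{a,k}$. Then $w>G_a$, $24/\sqrt w\le\eta\Delta$ and $\log(eT_k/w)\le\ell$. Lemma A.1 gives $\epsilon_k\ell\le(1-2\eta)\Delta$. So for all $n\ge w$,
$$\hat\mu_{a,n}>(1-\eta)\Delta\ge b_{a,k}(w)\ge b_{a,k}(n).$$
Thus $\sigma_{a,k}=\infty$ and $k^+\le k$. Consequently $T_{k^+}\le(1+\eta)(t(A)+W)+1$.

A low phase $l$ has $w_{a,l}\le G_a$, and so $T_l<W$. Hence $B_k\le\eta T_k+W$ for every $k$. Whatever the answer, $\tau\le T_{k^+}+B_{k^+}$. By Lemma A.2,
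$$\mathbb E[\tau\mid\text{ordering}]\le(1+\eta)^2t(A)+\frac C{\eta^4p\Delta^2}.\tag{6}$$
We have $2\log\log(eA)+\log(128/\eta^4)\le2\log\log(e/\Delta)+C\ell$ and $\ell^3\le C/(\eta^2p)$. For $a\le j$, we have $\Delta\ge\Delta_j$, and (6) yields
$$\mathbb E[\tau\mid\text{ordering}]\le(1+C\eta)\frac{2\ell^2}{\Delta_j^2}\Lambda_j+\frac C{\eta^4p\Delta_j^2}.\tag{7}$$

Take $a$ to be the first of the arms $1,\dots,j$ in the ordering, and let $I$ be its position. Then $I$ is stochastically dominated by a geometric variable with mean $\kappa=K/j$. So $\mathbb EI\le\kappa$ and $\mathbb EI^2\le2\kappa^2$. Also $1/p\le\min\{2K,4I\log^2(eI)\}$.

By (3), $\ell\le(1+\eta)\log(eI)+7\log(1/\eta)$. The function $\log^2(ex)$ is increasing and concave on $[1,\infty)$, so the inequalities of Jensen and Minkowski give
$$\mathbb E\ell^2\le\big((1+\eta)u_j+7\log(1/\eta)\big)^2.$$
Finally, $\log(eI)\le u_j+\sqrt{I/\kappa}$ gives $\mathbb E[I\log^2(eI)]\le6\kappa u_j^2$. Averaging (7) over the ordering proves the claim. ∎

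**Proof of Theorem 5.3, negative case.** Let $A_a=2/((1-2\eta)^3\Delta_a^2)$. If $T_k\ge t(A_a)+G_a+1$, then $\hat\mu_{a,T_k}<-(1-\eta)\Delta_a\le-\epsilon_k$. Lemmas A.1 and A.2 give
$$\mathbb EZ\le\sum_a\frac2{\Delta_a^2}\Big((1+C\eta)\Lambda_a+\frac C{\eta^2}\Big).\tag{8}$$
Since $B_k\ge\lfloor\eta T_k\rfloor$, we have $T_{k^-}\le(1+\eta)Z/\eta+1$. Whatever the answer, $\tau\le Z+T_{k^-}\le2Z/\eta$. This proves the first bound.

For the second, put $W'=\sum_a(G_a+1)/(\eta^2p_a)$. Its expectation is finite and does not depend on $\delta$. Every phase with $T_k\ge W'$ is low. Hence $B_k\ge T_k-W'$ and $T_{k^-}\le(1+\eta)(Z+W')+1$.

The boundary is positive for $n\le T_k$, whereas $\hat\mu_{a,n}<0$ for $n>G_a$. So phase $k$ never advances $S_a$ beyond $G_a+w_{a,k}$. Therefore
$$\tau\le Z+\sum_aG_a+\eta^2T_{k^-},$$
and (8) completes the proof. ∎

## B Lower Bound

Let $P_\theta$ denote the stationary Gaussian instance with means $\theta\in[0,\Delta_1]^K$. For a $\delta$-PAC algorithm and finite $T$,
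$$P_\theta(\tau\le T\text{ and the returned arm has mean }0)\le\delta.\tag{9}$$
Indeed, lowering all zero coordinates slightly gives a positive or negative instance on which this event is an error. The probability of an event decided within $T$ pulls is continuous in $\theta$.

For a nonincreasing sequence $f$, let $Q_f$ be the law under which all entries are independent and $x_{a,n}\sim N(f(n),1)$.

### B.1 Two Lemmas

**Lemma B.1.** Let $J(n)=|\{a:\mu_a>f(n)\}|$. On a positive instance, every monotone $\delta$-PAC algorithm satisfies
$$\overline\Pr(\tau\le T)\le\delta+Q_f(\tau^+\le T)+\frac TK\sup_{n\ge1}\frac{J(n)}n.$$

*Proof.* Let $\pi$ be the random relabelling and let $\xi_{a,n}$ be independent standard Gaussians. Run the algorithm with a common seed on the three tables
$$X_{a,n}=\mu_{\pi(a)}+\xi_{a,n},\qquad X^f_{a,n}=f(n)+\xi_{a,n},\qquad X'=\max\{X,X^f\}.$$
The answer None has probability at most $\delta$ on $X$. By monotonicity, $\tau^+(X')\le\tau^+(X)$.

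Let $N_a$ count the pulls of arm $a$ up to time $T$ in the run on $X^f$. Since $f$ is nonincreasing, the runs on $X'$ and $X^f$ agree up to time $T$ unless some arm has $N_a\ge1$ and $\mu_{\pi(a)}>f(N_a)$. The run on $X^f$ is independent of $\pi$. Given that run, the exceptional event has probability at most $\sum_{a:N_a\ge1}J(N_a)/K$. Now use $\sum_aN_a\le T$. ∎

The next lemma does not use monotonicity. For $\epsilon,s>0$, define
$$\phi(y)=\min\{\Delta_1,\ \epsilon\log_+(s/y)\},\qquad f(n)=\int_{n-1}^n\phi(y)\,dy.\tag{10}$$

**Lemma B.2.** Let $f$ be given by (10), let $\gamma\in(0,1]$, and put
$$M=\frac{2T}{\gamma s}e^{\Delta_1/\epsilon},\qquad v=\frac{\epsilon^2}2\big((1+\gamma)T+2s\big).$$
If $v<L$, every $\delta$-PAC algorithm satisfies
$$Q_f(\tau^+\le T)\le(K+1)^{M+1}\exp\big(-(\sqrt L-\sqrt v)^2\big).$$

*Proof.* Put $w=se^{-\Delta_1/\epsilon}$, so that $\phi=\Delta_1$ on $(0,w]$. Let $N_a$ be the number of pulls of arm $a$ up to time $\min\{\tau,T\}$. Set $n_a=0$ if $N_a\le w$. Otherwise let $n_a$ be $N_a$ rounded up to a multiple of $\gamma w$. Then $\sum_an_a\le(1+\gamma)T$.

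The numbers $n_a/(\gamma w)$ are nonnegative integers with sum at most $M$. So the vector $(n_a)$ and the returned arm $a'$ partition $\{\tau^+\le T\}$ into at most $(K+1)^{M+1}$ events. Fix one such event $E$, and define a stationary instance by
$$\theta_{a'}=0,\qquad\theta_a=\begin{cases}\Delta_1&\text{if }n_a=0,\\ \phi(n_a/e)&\text{if }n_a>0\end{cases}\qquad(a\ne a').$$
By (9), $P_\theta(E)\le\delta$.

Let $V=\sum_a\sum_{n\le N_a}(f(n)-\theta_a)^2$. We bound $V$ on $E$ using Jensen's inequality and $|\phi(y)-\phi(y')|\le\epsilon|\log(y/y')|$.

- Arm $a'$ contributes at most $\epsilon^2\int_0^s\log^2(s/y)\,dy=2\epsilon^2s$.
- An arm $a\ne a'$ with $n_a=0$ contributes nothing.
- Any other arm contributes at most $\epsilon^2\int_0^{n_a}\log^2(ey/n_a)\,dy=\epsilon^2n_a$.

Hence $V\le2v$ on $E$.

The likelihood ratio of $Q_f$ to $P_\theta$ on the observed history is $e^{U-V/2}$, where
$$U=\sum_a\sum_{n\le N_a}(f(n)-\theta_a)(x_{a,n}-\theta_a).$$
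For every $q>1$, the variable $e^{qU-q^2V/2}$ is also a likelihood ratio, and so has mean one under $P_\theta$. Hölder's inequality gives
$$Q_f(E)\le P_\theta(E)^{1-1/q}\Big(\mathbb E_\theta\big[\mathbf 1_E\,e^{qU-q^2V/2}\,e^{q(q-1)V/2}\big]\Big)^{1/q}\le\delta^{1-1/q}e^{(q-1)v}.$$
Take $q=\sqrt{L/v}$ and sum over the events. ∎

For the profile (10) and any $\beta>0$, we will also use the implication
$$\Delta_j\le\epsilon\log\frac{\beta K}j\ \text{ for all }j\le m\quad\Longrightarrow\quad\frac TK\sup_n\frac{J(n)}n\le\frac{\beta T}s.\tag{11}$$
To see this, suppose $j=J(n)\ge1$. Since $f(n)\ge\phi(n)\ge0$, we have $j\le m$ and $\Delta_1\ge\Delta_j>\phi(n)$. So the cap in (10) is inactive at $n$, and $\Delta_j>\epsilon\log(s/n)$. This gives $j<\beta Kn/s$.

### B.2 Proof of Theorem 5.4

Fix $\epsilon$ and $\beta$ satisfying the hypothesis of (11). Fix also $\rho>\beta$, $\gamma\in(0,1]$ and $\alpha\in(0,1)$. Take
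$$T=\frac{2\alpha L}{\epsilon^2(1+\gamma+2\rho)},\qquad s=\rho T.$$
In Lemma B.2 we then have $v=\alpha L$, and $M$ does not depend on $\delta$. So $Q_f(\tau^+\le T)\to0$ as $\delta\to0$. By Lemma B.1 and (11), $\overline\Pr(\tau>T)\ge1-\beta/\rho-o(1)$. Letting $\alpha\uparrow1$ afterwards gives
$$\liminf_{\delta\to0}\frac{\overline{\mathbb E}\tau}L\ge\frac{1-\beta/\rho}{1+\gamma+2\rho}\cdot\frac2{\epsilon^2}.\tag{12}$$

Let $\epsilon_*=\max_{j\le m}\Delta_j/u_j$, so that $H^{\rm mon}=2/\epsilon_*^2$. The choice $(\epsilon,\beta,\rho,\gamma)=(\epsilon_*,e,2e,1)$ is admissible, and makes the right side of (12) at least $H^{\rm mon}/26$.

For the other bound, put $u=u_m$ and $h=(1+2\log u)/u$. We may assume $h<1$, since otherwise the claimed bound is negative. Take $\beta=u^{-2}$, $\rho=\gamma=1/u$ and $\epsilon=\epsilon_*/(1-h)$. For $j\le m$,
$$\log\frac{\beta K}j=u_j-hu\ge(1-h)u_j,$$
so this choice is admissible. The right side of (12) is then
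$$\frac{(1-1/u)(1-h)^2}{1+3/u}H^{\rm mon}\ge\Big(1-\frac{6+4\log u}u\Big)H^{\rm mon}.\qquad∎$$

### B.3 Proof of Theorem 5.5

Write $\Delta=\Delta_1$. We combine three bounds.

*(a)* By (1), $\overline{\mathbb E}\tau\ge L/\Delta^2$.

*(b)* Let $P_0$ have all means zero. Let $P^{(a)}$ have mean $\Delta$ on arm $a$ and zero elsewhere. Raising the other arms to zero and using monotonicity gives
$$\overline\Pr(\tau\le T)\le\delta+\frac1K\sum_aP^{(a)}(\tau^+\le T).$$
Up to time $T$, the divergence from $P_0$ to $P^{(a)}$ is $\Delta^2\mathbb E_0N_a/2$. By (9) and the inequalities of Pinsker and Jensen, the right side above is at most $2\delta+\sqrt{\Delta^2T/(4K)}$. Taking $T=K/(4\Delta^2)$ shows that $\overline{\mathbb E}\tau\ge K/(8\Delta^2)$.

*(c)* Suppose $K\le L^2$. Take $\epsilon=4\Delta/\log K$, $s=T=L/(8\epsilon^2)$ and $\gamma=1$. Then $M=2K^{1/4}$ and $v=L/4$, and (11) holds with $\beta=K^{-3/4}$. Lemmas B.1 and B.2 give
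$$\overline\Pr(\tau\le T)\le\frac18+(K+1)^{2K^{1/4}+1}e^{-\sqrt K/4}+K^{-3/4}.$$
This is at most $1/2$ once $K\ge K_0$, for an absolute constant $K_0$. In that case $\overline{\mathbb E}\tau\ge L\log^2K/(256\Delta^2)$.

If $K<K_0$, bounds (a) and (b) prove the theorem. If $K_0\le K\le L^2$, bounds (b) and (c) do. If $K>L^2$, then $L\log^2(eK)\le CK$ and (b) suffices. ∎

### B.4 Proof of Proposition 5.7

Fix $\alpha\in(0,1)$. Take $w=\alpha HL$, $f(n)=\Delta_1\mathbf 1\{n\le w\}$ and $T=Kw/2$. The last term in Lemma B.1 is at most $1/2$.

Under $Q_f$, the variable $\sqrt n\,\hat\mu_{a,n}$ is Gaussian with unit variance and mean at most $\Delta_1\sqrt w=\sqrt{2\alpha L}$. A union bound over $a$ and $n\le T$ gives
$$Q_f(\tau^+\le T)\le KTe^{-(1-\sqrt\alpha)^2L}\to0.$$
Hence $\overline{\mathbb E}\tau\ge(1/2-o(1))T$. Let $\alpha\uparrow1$. ∎

## C Proofs for the Relaxations

### C.1 Proof of Proposition 5.8

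Run MSR with the boundary $b_{a,k}(n)=\epsilon_k+24(nw_{a,k})^{-1/4}$, and answer "positive" instead of returning an arm. The arguments for monotonicity, for an incorrect None, and for the sample complexity on negative instances are unchanged.

The answer "positive" is wrong only on a negative instance. There, for every arm with $w=w_{a,k}\ge1$ and every $r\ge2$,
$$\Pr(\sigma_{a,k}=rw)\le\Pr\big(\hat\mu_{a,(r-1)w}\ge b_{a,k}((r-1)w)\big)\le\exp\big(-\lambda_k(r-1)w-288\sqrt{r-1}\big).$$
This implies the conclusion of Lemma 5.1, so the error analysis in Theorem 5.2 applies.

On a positive instance, the derivation of (6) holds with $a=1$ and $\ell=1$. It gives the coefficient $(1+C\eta)H$. ∎

### C.2 Proof of Proposition 5.9

*Construction.* Put $\alpha=1/(20K)$. Choose a multiple $r\ge40$ of $4$ with $2re^{-r/8}\le\alpha/2$, and put $r_k=r+\lceil13L_k\rceil$.

In phase $k$, let $d=2^{-k/2}$. A *toss* of arm $a$ takes $16\cdot2^k$ fresh samples and shows heads if their average exceeds $d/2$. Its heads probability $q$ increases with $\mu_a$. It is at most $0.05$ if $\mu_a\le0$, and at least $0.95$ if $\mu_a\ge d$.

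The phase visits the arms in turn and treats each as follows.

1. Toss once. On tails, abandon the phase with probability $\alpha$.
2. Toss $r$ times. If fewer than $3r/4$ heads appear, move to the next arm.
3. Otherwise toss $r_k$ times. Select the arm if at least $r_k/4$ heads appear, and abandon the phase if not.

Pad the phase to exactly $K(r+1)+r_k$ tosses, and return the selected arm, if any, at its end.

Run these phases on the odd-numbered pulls. On the even-numbered pulls, using separate samples, pull each arm until its refutation time $\zeta_a$ (with $\eta=1/4$). Return None if all arms are refuted first.

*Monotonicity in the means.* Let $s(q)$ and $v(q)$ be the probabilities of passing the tests in steps 2 and 3. Both are nondecreasing. Put $h=s(1-v)$.

For $q\ge1/2$, Hoeffding's inequality gives $1-v\le e^{-r/8}$, and $s'\le r$. For $q\le1/2$, it gives $s\le e^{-r/8}$ and
$$s'(q)=r\Pr\big(\mathrm{Bin}(r-1,q)=\tfrac{3r}4-1\big)\le2r\Pr\big(\mathrm{Bin}(r,\tfrac12)\ge\tfrac{3r}4\big)\le2re^{-r/8}.$$
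So for all $q$ we have $h\le e^{-r/8}\le\alpha$ and $h'\le s'(1-v)\le\alpha/2$.

A visited arm is selected with probability $F(q)=(1-\alpha+\alpha q)sv$, which is nondecreasing. It avoids abandoning the phase with probability $\bar F(q)=(1-\alpha+\alpha q)(1-h)\ge F(q)$, and
$$\bar F'\ge\alpha(1-h)-\alpha/2\ge0.$$
If the later arms, once reached, produce a selection with probability $z$, then this arm and the later ones do so with probability $(1-z)F(q)+z\bar F(q)$. This is nondecreasing in both $q$ and $z$. By backward induction, the selection probability of a phase is nondecreasing in every mean.

The phases are independent and have fixed lengths, so the time at which an arm would be returned is stochastically nonincreasing in the means. The total refutation time is independent of it and stochastically nondecreasing. Hence $\Pr(\tau^+\le t)$ is nondecreasing in each mean.

*Correctness and cost.* Step 3 is run at most once per phase, and an unqualified arm passes it with probability at most $e^{-0.08r_k}\le e^{-L_k}$. An incorrect None has probability at most $\sum_ke^{-L_k}$. The total error is below $\delta$, and the refutation ends almost surely on negative instances.

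On a positive instance, let $k_0\ge1$ be the first phase with $d\le\Delta_1$, so that $2^{k_0}\le H$. Every phase $k\ge k_0$ fails to select an arm with probability at most $2K\alpha+e^{-0.08r}\le1/4$. Therefore
$$\mathbb E\tau\le32\sum_{k\ge1}2^k\big(K(r+1)+r_k\big)4^{-(k-k_0)_+}\le CHL+O(1),$$
where the last term does not depend on $\delta$. ∎
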